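```latex
\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[2][]{\|#2\|_{#1}}
\newcommand{\wto}{\rightharpoonup^*}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NS}{NS}

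\title{The relaxation of $L^1$ optimal control problems\\ for the three-dimensional Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the relaxation of optimal control problems for the Navier--Stokes equations on the three-dimensional torus, with fixed viscosity and smooth initial data, when the control is a force on the whole domain that is priced by its $L^1$ norm in space-time. The limits of smooth solutions with velocities bounded in $L^2$ and forces bounded in $L^1$ are exactly the distributional solutions with a measure as force and an arbitrary positive semidefinite measure as additional stress. Producing this stress requires no control in the limit. As a result, the problem with a quadratic tracking cost has the same value as a convex problem and has no duality gap. Moreover, any two smooth velocity fields with equal mean can be joined, in any time, by a smooth solution whose force is arbitrarily small in $L^1$. This last statement also holds in smooth bounded domains with the no-slip condition.
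\end{abstract}

\section{Introduction}

Let $\T^3=\R^3/\Z^3$ and $Q=[0,T]\times\T^3$. Fix a viscosity $\nu>0$ and a smooth divergence-free field $y_0$. We study the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
 \text{Minimize }&\ \F(y,u):=\int_Q |u|+f(t,x,y)\,dx\,dt\\
 \text{where }&\ \partial_t y+y\cdot\nabla y-\nu\Delta y+\nabla\pi=u,\quad \dv y=0\quad\text{in }Q,\\
 &\ y(0)=y_0.
\end{aligned}
\end{equation}
The first term of the cost is the total impulse spent by the controller. It gives only an $L^1$ bound, so minimizing sequences can concentrate and the problem has to be relaxed.

For ordinary differential equations, Kru\v{z}\'ik and Roub\'i\v{c}ek \cite{KR} do this with DiPerna--Majda measures \cite{DM}. Kampschulte \cite{K} uses curves in space-time instead, in the spirit of the graph completions of \cite{BR}. A concentration of the control then becomes a vertical part of the curve, along which time stands still and the drift is switched off. In \cite[Section 5]{K} he proposes the same procedure for Banach-space valued problems and carries it out for the heat equation. This raises the question of what the relaxation is when the drift is both unbounded and nonlinear. We answer it for \eqref{eq:problem}. Here the drift turns out to produce vertical parts of its own, and these need no control.

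\subsection{An example: Vertical parts without a control}

\begin{example}[A variant of the heat equation example in \cite{K}]\label{ex:shear}
Let $y_0=0$ and $f=\frac\alpha2|y|^2$ with $\alpha\ge0$. We also prescribe the final state
\[y(T)=y_1:=\sin(2\pi x_1)e_3.\]
\end{example}

Suppose first that we only admit shear flows $y=v(t,x_1)e_3$. Averaging the third equation over $x_2$ and $x_3$ gives a heat equation for $v$. The heat flow contracts $L^1$, so
\[\F(y,u)\ge\norm[L^1]{y_1}=2/\pi.\]
This value is approached by waiting until just before $T$ and then applying the impulse $y_1$. The limit is a curve with one vertical part, as in \cite{K}. By the same averaging, the lower bound holds for all flows if the term $y\cdot\nabla y$ is dropped.

For the full equation there is another possibility. Put $\rho=\frac1{2\pi}\cos(2\pi x_1)$ and
\[R_0=\rho\,(e_1\otimes e_3+e_3\otimes e_1)+|\rho|\,(e_1\otimes e_1+e_3\otimes e_3).\]
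This tensor is positive semidefinite, and $-\dv R_0$ equals $y_1$ up to a gradient. A short and violent motion $w$ with $\int w\otimes w\,dt\approx R_0$ would therefore leave the state $y_1$ behind. Its running cost would be $\frac\alpha2\int\tr R_0\,dx=\alpha/\pi^2$. We will show that such a motion can be started and stopped by a force of arbitrarily small $L^1$ norm. So the infimum in Example~\ref{ex:shear} is at most $\alpha/\pi^2$, and for $\alpha=0$ it is zero, however large $\nu$ is.

The difficulty is to start the motion. A natural choice for $w$ is a family of parallel jets with speed $A$, volume fraction $\phi$ and duration $\tau$. We need $A^2\phi\tau\approx1$ to get the stress, and $A\tau\ll1$ for the jets to keep their shape. Starting them by a force then costs $A\phi\gg1$, far more than they deliver. However, in three dimensions this cost can be kept fixed while the jets become thinner and their Reynolds number tends to infinity. We can thus start them by an inviscid mechanism. For this we use even thinner, rapidly rotating shells. The centrifugal force of a shell is normal to it, so the pressure passes it on to the surrounding fluid, which receives much more momentum than the shell contains.

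\subsection{The general problem and the results}

\begin{definition}[Classical and relaxed solutions]\label{def:solutions}
A \emph{classical solution} is a pair $(y,u)$ of smooth fields on $Q$ that satisfies the constraints in \eqref{eq:problem} for some smooth pressure.

A \emph{relaxed solution} $(y,\mu,u,y_T)$ consists of a divergence-free $y\in L^2(Q;\R^3)$, a finite nonnegative measure $\mu$ on $Q\times\Sph$, a measure $u\in\mathcal M(Q;\R^3)$ and a divergence-free distribution $y_T$ on $\T^3$. We let $R$ be the marginal of $\xi\otimes\xi\,\mu(dt,dx,d\xi)$ on $Q$ and require that
\begin{equation}\label{eq:weak}
\begin{aligned}
\langle y_T,\varphi(T)\rangle-\int_{\T^3}y_0\cdot\varphi(0)\,dx
={}&\int_Q y\cdot(\partial_t\varphi+\nu\Delta\varphi)+\nabla\varphi:y\otimes y\,dx\,dt\\
&+\int_Q\nabla\varphi:dR+\int_Q\varphi\cdot du
\end{aligned}
\end{equation}
for all divergence-free $\varphi\in C^\infty(Q;\R^3)$.
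\end{definition}

\begin{definition}[Convergence]\label{def:convergence}
For $v\in L^2$ we define the measure $\mu[v]$ by
\[\int g\,d\mu[v]:=\int_{\{v\neq0\}} g(t,x,v/|v|)\,|v|^2\,dx\,dt.\]
Classical solutions $(y_k,u_k)$ \emph{converge} to $(y,\mu,u,y_T)$ if $y_k\to y$ in $L^1(Q)$, if $\mu[y_k-y]\wto\mu$ and $u_k\wto u$ as measures, and if $y_k(T)\to y_T$ as distributions.
\end{definition}

In other words, $(y_k)$ generates a DiPerna--Majda measure that has no oscillations and whose concentration part is $\mu$. Our main result says that \eqref{eq:weak} is the only restriction on such limits.

\begin{theorem}[Characterization of the limits]\label{thm:main}
There is an absolute constant $p_0>1$ such that the following holds.
\begin{enumerate}
\item Every sequence of classical solutions for which $\norm[L^2(Q)]{y_k}+\norm[L^1(Q)]{u_k}$ is bounded has a subsequence that converges to a relaxed solution.
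\item Every relaxed solution is the limit of classical solutions with $\norm[L^1(Q)]{u_k}\to|u|(Q)$. If $y_T$ is smooth, we can also have $y_k(T)=y_T$. If $u\in L^p(Q)$ with $1\le p<p_0$, we can also have $u_k\to u$ in $L^p(Q)$.
\end{enumerate}
\end{theorem}

\begin{definition}[Assumptions on the cost]\label{def:assumptions}
We assume that $f:Q\times\R^3\to\R$ is continuous and that $s^{-2}f(t,x,s\xi)$ converges as $s\to\infty$, uniformly on $Q\times\Sph$, to a strictly positive function $f^\infty$. The relaxed cost is
\[\tilde\F(y,\mu,u):=|u|(Q)+\int_Q f(t,x,y)\,dx\,dt+\int_{Q\times\Sph}f^\infty\,d\mu.\]
\end{definition}

\begin{theorem}[Relaxation and duality]\label{thm:relax}
Let $f$ be as in Definition~\ref{def:assumptions}.
\begin{enumerate}
\item The relaxed cost attains its minimum among relaxed solutions, and this minimum equals the infimum of $\F$ among classical solutions. The minimizers are exactly the limits of minimizing sequences. The same holds if a smooth divergence-free final state is prescribed.
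\item Let $f=\frac\alpha2|y-y_d|^2$ with $\alpha>0$ and $y_d\in C(Q;\R^3)$, and let the final state be free. Then the relaxed problem is convex in the variables $(y,\,y\otimes y+R,\,u)$, and
\begin{equation}\label{eq:dual}
\inf\F=\sup_{\varphi,\chi}\left\{\int_{\T^3}y_0\cdot\varphi(0)\,dx+\frac12\int_Q\alpha|y_d|^2-B^{-1}b\cdot b\,dx\,dt\right\},
\end{equation}
where
\[B=\alpha I+\nabla\varphi+\nabla\varphi^T,\qquad b=\alpha y_d-\partial_t\varphi-\nu\Delta\varphi-\nabla\chi.\]
The supremum is over smooth scalar $\chi$ and smooth divergence-free $\varphi$ with $\varphi(T)=0$, $|\varphi|\le1$ and $B$ positive definite.
\end{enumerate}
\end{theorem}

Without a running cost, only the total momentum has to be paid for.

\begin{theorem}[Steering with small forces]\label{thm:steering}
Let $\nu>0$ and $T>0$ be arbitrary.
\begin{enumerate}
\ite For smooth divergence-free $y_0,y_1$ on $\T^3$, the infimum of $\norm[L^1(Q)]{u}$ among classical solutions with $y(T)=y_1$ is $|\int_{\T^3}(y_1-y_0)\,dx|$. If the two means agree, the infimum of $\norm[L^p(Q)]{u}$ is zero for $1\le p<p_0$.
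\item Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary. Let $y$ be any smooth divergence-free field on $[0,T]\times\overline\Omega$ that vanishes on $\partial\Omega$. Then there are smooth solutions $(y_k,u_k)$ of the forced Navier--Stokes equations with the no-slip condition such that $y_k(0)=y(0)$, $y_k(T)=y(T)$, and $y_k\to y$, $u_k\to0$ in $L^1((0,T)\times\Omega)$.
\end{enumerate}
\end{theorem}

In particular, no bound on the solution, however weak the norm, can be given in terms of $y_0$ and the $L^1$ norm of the force. The exponent $p_0$ from our proof is very close to $1$, and the energy inequality shows that it cannot exceed $2$. We do not determine its optimal value. Our results also do not cover two space dimensions or controls that are confined to a subdomain.

\subsection{Relation to earlier work}

For linear parabolic equations, control by space-time measures is well understood, see for example Casas and Kunisch \cite{CK1}. For the Navier--Stokes equations, the same authors \cite{CK2} treat the two-dimensional case, with controls that are measures in space but have better integrability in time. In both settings the state equation survives in the limit. Forces that admit a strong solution in three dimensions are known to be dense in norms as weak as ours \cite{SvW}, but this concerns the approximation of actual solutions. For ideal fluids, Shnirelman \cite{Sh} studied steering by forces that are small in an energy norm, where the energy is an obstruction.

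The closest results come from convex integration. Sz\'ekelyhidi and Wiedemann \cite{SW} generate all measure-valued solutions of the Euler equations by weak solutions. At fixed viscosity, Buckmaster and Vicol \cite{BV} and Cheskidov and Luo \cite{CL} construct smooth approximate solutions whose error is the divergence of a tensor that is small in $L^1$. For \eqref{eq:problem} the error itself has to be small in $L^1$, which is a full derivative more.

Several of our tools are borrowed. The jets are the Mikado flows of Daneri and Sz\'ekelyhidi \cite{DS}, concentrated in space as in \cite{MS} and in time as in \cite{CL}. We transport a perturbation by the surrounding flow as in \cite{DS}, and we let viscosity remove a high-frequency remainder, as is done in \cite{CP}. Using a large field for a short time to move along the quadratic term is the basic step of Agrachev and Sarychev \cite{AS}, whose controls are large in $L^1$. Formula \eqref{eq:dual} has the form of the concave problems that Brenier \cite{B} introduced for the Euler equations. The new ingredient is the use of rotating shells to start the jets.

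\subsection{Outline}

In Section~\ref{sec:relaxed} we prove compactness and approximate relaxed solutions by smooth ones. Section~\ref{sec:shells} shows how rotating shells produce a jump in the velocity of an ideal fluid. In Section~\ref{sec:bursts} we use such jumps to switch thin jets on and off in a viscous fluid. Section~\ref{sec:recovery} contains the recovery sequences and the proofs of Theorems~\ref{thm:main} and~\ref{thm:relax}. Theorem~\ref{thm:steering} is proved in Section~\ref{sec:steering}.

\subsection{Notation}

We write $\NS(y):=\partial_ty+y\cdot\nabla y-\nu\Delta y$. The Leray projection on $\T^3$ is $\PP$, and $\mathcal M$ denotes finite Radon measures. The relation $F\equiv G$ means that $F-G$ is the spatial gradient of a pressure, so that the state equation reads $\NS(y)\equiv u$. A velocity field is \emph{piecewise smooth} if it is continuous, and smooth on each of finitely many closed time intervals that cover its domain. The corresponding pressures and forces are smooth on the same intervals and may jump between them. We write $\norm[p]{\cdot}$ for the $L^p$ norm in space and $\norm[L^p]{\cdot}$ for the norm in space-time. A field is \emph{polynomially bounded} in a parameter $N$ if its supremum is $O(N^C)$ with an absolute exponent $C$.

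The six unit vectors $(e_i\pm e_j)/\sqrt2$, $i<j$, are called $n_1,\dots,n_6$, and $\Pi_n:=I-n\otimes n$. Both $(n_i\otimes n_i)_i$ and $(\Pi_{n_i})_i$ are bases of the symmetric matrices. Their sums are $2I$ and $4I$ respectively.

\section{Relaxed solutions}\label{sec:relaxed}

\begin{lemma}[Compactness]\label{lem:compact}
Part 1 of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
By Duhamel's formula,
\[y_k(t)=e^{\nu t\Delta}y_0+\int_0^te^{\nu(t-s)\Delta}\PP\bigl(u_k-\dv(y_k\otimes y_k)\bigr)(s)\,ds.\]
As $\PP$ is bounded on $L^{5/4}(\T^3)$, the kernels of $e^{\nu t\Delta}\PP$ and $e^{\nu t\Delta}\PP\dv$ have norm $O(t^{-4/5})$ in that space. They therefore belong to $L^1(Q)$. By the Kolmogorov--Riesz criterion, convolution with such a kernel is a compact operator on $L^1(Q)$. So, along a subsequence, $y_k\to y$ strongly in $L^1$ and weakly in $L^2$, while $\mu[y_k-y]\wto\mu$ and $u_k\wto u$. It follows that $y_k\otimes y_k\wto y\otimes y+R$. Passing to the limit in the weak form of the equation gives both the convergence of $y_k(T)$ and \eqref{eq:weak}.
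\end{proof}

Let $g$ be continuous on $Q\times\Sph$, and extend it to be positively $2$-homogeneous in the last variable. Then for every $\varepsilon>0$ we have
\begin{equation}\label{eq:homog}
|g(t,x,v+v')-g(t,x,v)|\le\varepsilon|v|^2+C_\varepsilon|v'|^2.
\end{equation}
In particular, if $v_k$ is bounded in $L^2$, the limit of $\mu[v_k]$ does not change when we add to $v_k$ a sequence that tends to zero in $L^2$.

\begin{lemma}[Convergence of the running cost]\label{lem:cost}
If classical solutions $(y_k,u_k)$ converge to $(y,\mu,u,y_T)$, then
\[\int_Qf(t,x,y_k)\,dx\,dt\to\int_Qf(t,x,y)\,dx\,dt+\int f^\infty\,d\mu.\]
\end{lemma}

\begin{proof}
The sequence $y_k$ is bounded in $L^2$ and converges in measure. Extend $f^\infty$ to be $2$-homogeneous. Since $f-f^\infty$ is subquadratic, its integral along $y_k$ converges by Vitali's theorem. The functions $f^\infty(y_k)-f^\infty(y_k-y)-f^\infty(y)$ tend to zero in measure, and they are equi-integrable by \eqref{eq:homog}. Finally, $\int f^\infty(y_k-y)\to\int f^\infty d\mu$ by definition.
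\end{proof}

Positivity of the stress is no restriction on the equation, because multiples of the identity can be absorbed into the pressure.

\begin{lemma}[Positive stresses]\label{lem:six}
Let $D$ be a smooth symmetric tensor field and let $\varepsilon>0$. There are smooth functions $0<\lambda_i\le C(|D|+\varepsilon)$ with $\dv D\equiv\sum_{i=1}^6\dv(\lambda_i\,n_i\otimes n_i)$.
\end{lemma}

\begin{proof}
Write $D=\sum_i c_i\,n_i\otimes n_i$ and put $\lambda_i=c_i+(\varepsilon^2+\sum_jc_j^2)^{1/2}$.
\end{proof}

\begin{definition}[Simple solutions]
A relaxed solution is \emph{simple} if $y$ and $u$ are smooth and $\mu=\sum_j\lambda_j\,dt\,dx\otimes\delta_{\xi_j}$ is a finite sum with smooth densities $\lambda_j>0$. In this case \eqref{eq:weak} means that $y(0)=y_0$, $y(T)=y_T$ and
\begin{equation}\label{eq:simple}
\NS(y)+\sum_j\dv(\lambda_j\,\xi_j\otimes\xi_j)\equiv u.
\end{equation}
\end{definition}

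\begin{proposition}[Density of simple solutions]\label{prop:simple}
For every relaxed solution there are simple ones $(y^k,\mu^k,u^k,y^k(T))$ with $y^k\to y$ in $L^2$, $\mu^k\wto\mu$, $u^k\wto u$, $\norm[L^1]{u^k}\to|u|(Q)$ and $y^k(T)\to y_T$ as distributions. They can be chosen such that $y^k(T)=y_T$ if $y_T$ is smooth, and $u^k\to u$ in $L^p$ if $u\in L^p$ with $1\le p<\infty$.
\end{proposition}

\begin{proof}
Put $\Sigma=y\otimes y+R$. Let $J_x$ be convolution in $x$ with the product Fej\'er kernel of order $k$. Let $J_t$ be a mollification in time with even reflection at $0$ and $T$. It turns measures on $[0,T]$ into smooth functions and preserves positivity and mass. Write $J=J_tJ_x$.

By \eqref{eq:weak}, $J_xy$ solves the finite-dimensional linear equation
\[\partial_tz-\nu\Delta z=G:=\PP J_x(u-\dv\Sigma)\]
with initial value $J_xy_0$ and final value $J_xy_T$. Let $z^k$ be the solution with the same initial value and right-hand side $J_tG$. As the width of $J_t$ tends to zero, Duhamel's formula shows that $z^k\to J_xy$ boundedly and for almost all $t$, and that $z^k(T)\to J_xy_T$. We choose this width to be less than $1/k$ and so small that
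\[\norm[L^2]{z^k-J_xy}+\norm[C^k]{z^k(T)-J_xy_T}\le1/k.\]
Let $d^k$ be affine in time with $d^k(0)=y_0-J_xy_0$. We take $d^k(T)=y_T-z^k(T)$ if $y_T$ is smooth and $d^k(T)=0$ otherwise. Then $d^k\to0$ in $C^\infty(Q)$, so
\[y^k:=z^k+d^k\quad\text{and}\quad u^k:=Ju+\partial_td^k-\nu\Delta d^k\]
have all the stated properties.

Next, divide $\Sph$ into finitely many Borel sets $V_j$ of diameter at most $1/k$. Pick $\xi_j\in V_j$ and let $\mu_j=\mu(\,\cdot\times V_j)$. Then
\[\NS(y^k)+\sum_j\dv(J\mu_j\,\xi_j\otimes\xi_j)+\dv D^k\equiv u^k,\]
where
\[D^k=J(y\otimes y)-y^k\otimes y^k+J\Bigl(R-\sum_j\mu_j\,\xi_j\otimes\xi_j\Bigr)\to0\quad\text{in }L^1.\]
We add a small positive constant to each $J\mu_j$ and apply Lemma~\ref{lem:six} to $D^k$ with $\varepsilon=1/k$. This gives \eqref{eq:simple} with measures $\mu^k\wto\mu$.
\end{proof}

\section{Rotating shells: Jumps in an ideal fluid}\label{sec:shells}

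This section takes place in $\R^3$ and involves no viscosity. We fix a function $g\in C_c^\infty((0,1))$ with $\int g^2=1$ and a nonzero radial function $\beta\in C_c^\infty(B_{1/2})$. We put
\[\kappa(x):=\int_{|x|}^\infty\beta(s)^2s\,ds.\]
Then $\kappa\in C_c^\infty(B_{1/2})$ is nonnegative and $\nabla\kappa=-\beta^2x$. We normalize $\beta$ such that $\int\kappa=1$.

\begin{lemma}[Rotating shells]\label{lem:shell}
For every integer $N\ge1$ and every $n\in\Sph$ there are $U_n,q_n,r_n\in C_c^\infty(B_{1/2})$ with $\dv U_n=0$ and
\[U_n\cdot\nabla U_n=\dv(\kappa\,\Pi_n)+\nabla q_n+r_n,\]
such that
\[\norm[1]{\nabla^iU_n}\lesssim N^{10i-9/2}\ \ (i=0,1,2),\qquad\norm[2]{U_n}+\norm[1]{\nabla q_n}\lesssim1,\qquad\norm[1]{r_n}\lesssim N^{-1}.\]
These fields and their first two derivatives are polynomially bounded in $N$.
\end{lemma}

\begin{proof}
Let $G$ be the $1$-periodic function with $G(s)=N^{9/2}g(N^9s)$ on $[0,1]$. Then $\Gamma(s)=\int_0^s(G^2-1)$ is periodic and $|\Gamma|\le1$. We evaluate both functions at $s=N|\Pi_nx|^2/2$ and set
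\[U_n:=\beta\,G\;n\times x.\]
This field is divergence-free, because $\beta G$ is invariant under rotations about $n$. We have $\dv(\kappa\Pi_n)=-\beta^2\Pi_nx$ and $\nabla\Gamma=N(G^2-1)\Pi_nx$. Hence
\[U_n\cdot\nabla U_n=-\beta^2G^2\,\Pi_nx=\dv(\kappa\Pi_n)-N^{-1}\beta^2\nabla\Gamma,\]
and we take $q_n=-N^{-1}\beta^2\Gamma$ and $r_n=N^{-1}\Gamma\nabla(\beta^2)$. The set where $G\ne0$ has volume $O(N^{-9})$ in $B_{1/2}$, and $|\nabla^iU_n|\lesssim N^{10i+9/2}$. This gives the estimates.
\end{proof}

The point is that $\norm[1]{U_n}$ is small although the force exerted by $U_n$ is not. We will now superpose translates of these shells to realize a given stress. Shells that overlap have to be used one after another.

\begin{proposition}[Cheap jumps]\label{prop:jump}
Let $K\subset\R^3$ be compact and let $m$ be the volume of its $1$-neighbourhood. Let $S$ be a smooth symmetric tensor field and $V$ a smooth divergence-free field, both supported in $K$. Let $Y$ be a smooth divergence-free field on $[0,7/N]\times\R^3$. Assume that $S$, $V$ and all $Y(t)$ are bounded in $C^3(\R^3)$ by $C_0$, and that the integer $N$ is large in terms of $C_0$.

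Then there is a piecewise smooth divergence-free $v$ on $[0,7/N]\times\R^3$ with $v(0)=0$, $v(7/N)=V$ and
\[\partial_tv+Y\cdot\nabla v+v\cdot\nabla Y+v\cdot\nabla v\equiv E,\]
such that
\[\norm[L^1]{E}\lesssim\frac mN+\norm[1]{V+\kappa*\dv S},\qquad\norm[L^2]{v}^2\lesssim m,\qquad\sum_{i=0}^2\norm[L^1]{\nabla^iv}\lesssim N^{15}m.\]
The fields $v$, $\nabla v$ and $E$ are polynomially bounded in $N$. Together with the pressure, they are supported in the $(N+1)$-neighbourhood of $K$. All implicit constants depend only on $C_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: Splitting the stress.} Write $S=\sum_ic_i\Pi_{n_i}$ and put $s_i=c_i-\min_lc_l$. The $s_i$ are nonnegative, Lipschitz and supported in $K$, and $\sum_is_i\Pi_{n_i}-S$ is a scalar multiple of $I$.

The lattice $N^{-1}\Z^3$ consists of $N^3$ cosets $\Lambda$ of $\Z^3$. We number the pairs $(i,\Lambda)$ by $j=1,\dots,6N^3$ and define
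\[S^j:=\sum_{z\in\Lambda}N^{-3}s_i(z)\,\kappa(\cdot-z)\,\Pi_{n_i},\qquad U^j:=\sum_{z\in\Lambda}\bigl(N^{-3}s_i(z)\bigr)^{1/2}U_{n_i}(\cdot-z).\]
Each sum has $O(m)$ nonzero terms, and these have disjoint supports. So for every fixed $l$,
\begin{equation}\label{eq:Sj}
\norm[W^{l,1}]{S^j}\lesssim N^{-3}m,\qquad\norm[W^{l,\infty}]{S^j}\lesssim N^{-3}.
\end{equation}
Lemma~\ref{lem:shell} gives $U^j\cdot\nabla U^j=\dv S^j+\nabla q^j+r^j$, where for $l\le2$
\begin{equation}\label{eq:Uj}
\norm[1]{\nabla^lU^j}\lesssim N^{10l-6}m,\qquad\norm[2]{U^j}^2+\norm[1]{\nabla q^j}\lesssim N^{-3}m,\qquad\norm[1]{r^j}\lesssim N^{-4}m.
\end{equation}
The sum $\sum_jS^j$ is a Riemann sum for $\kappa*\sum_is_i\Pi_{n_i}$, with an error $O(1/N)$ in $C^1$. Hence
\begin{equation}\label{eq:riemann}
\sum_j\dv S^j\equiv\kappa*\dv S+O(m/N).
\end{equation}
Here and in the rest of this proof, the $O$-terms are measured in $L^1(\R^3)$.

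\emph{Step 2: A local projection.} Let $\chi\in C_c^\infty(B_1)$ equal $1$ near the origin and let $\mathcal G(x)=\chi(x/N)/(4\pi|x|)$. Then $-\Delta\mathcal G=\delta_0-\omega$, where $\omega$ is smooth and $\norm[1]{\nabla\omega}\lesssim1/N$. The operator
\[\PP_NF:=\curl\curl(\mathcal G*F)=F-\omega*F+\nabla(\mathcal G*\dv F)\]
produces divergence-free fields and enlarges supports by at most $N$. By \eqref{eq:Sj},
\begin{equation}\label{eq:PN}
\PP_N\dv S^j\equiv\dv S^j+O(N^{-4}m).
\end{equation}
Both $\chi\mathcal G$ and $\nabla^3((1-\chi)\mathcal G)$ are bounded in $L^1(\R^3)$, uniformly in $N$. Therefore $\PP_N\dv$ is uniformly bounded from $W^{l+3,s}$ to $W^{l,s}$ for $s=1$ and $s=\infty$.

\emph{Step 3: The field.} Let $g_j(t)=N^2g(N^4t-j+1)$. This function is supported in $I_j=[(j-1)N^{-4},jN^{-4}]$ and satisfies
\[\int g_j^2=1,\qquad\int|g_j|\lesssim N^{-2},\qquad\int|g_j'|\lesssim N^2.\]
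On $[0,6/N]$ we set
\[\bar v(t):=-\sum_j\Bigl(\int_0^tg_j^2\Bigr)\PP_N\dv S^j.\]
On $[6/N,7/N]$ we let $\bar v$ pass affinely from $\bar v(6/N)$ to $V$. By \eqref{eq:Sj} and Step~2, we have $\norm[C^3]{\bar v(t)}\lesssim1$ and $\norm[W^{2,1}]{\bar v(t)}\lesssim m$ for all $t$.

The shells are so thin that they have to move with the surrounding fluid. For $t\in I_j$ let $X(t)$ be the flow of $b:=Y+\bar v$, started at the left endpoint of $I_j$. It preserves volume, and $\norm[C^3]{X-\mathrm{id}}\lesssim N^{-4}$. The push-forward $\hat U^j:=(\nabla X\,U^j)\circ X^{-1}$ is divergence-free and obeys the same bounds as $U^j$ in \eqref{eq:Uj}. It solves
\[\partial_t\hat U^j+b\cdot\nabla\hat U^j=\hat U^j\cdot\nabla b.\]
We define
\[v:=\bar v+\sum_jg_j\hat U^j.\]
This field has the required end values and support, and $\norm[L^2]{v}^2\lesssim m$. For $i\le2$ we get
\[\norm[L^1]{\nabla^iv}\lesssim m+N^3\cdot N^{-2}\cdot N^{14}m\lesssim N^{15}m.\]

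\emph{Step 4: The force.} On $I_j$, the expression $\partial_tv+Y\cdot\nabla v+v\cdot\nabla Y+v\cdot\nabla v$ equals
\begin{equation}\label{eq:three}
\bigl[Y\cdot\nabla\bar v+\bar v\cdot\nabla Y+\bar v\cdot\nabla\bar v\bigr]+\bigl[g_j'\hat U^j+2g_j\hat U^j\cdot\nabla b\bigr]+g_j^2\bigl[\hat U^j\cdot\nabla\hat U^j-\PP_N\dv S^j\bigr].
\end{equation}
In $L^1(I_j\times\R^3)$ the first bracket is bounded by a multiple of $|I_j|m=N^{-4}m$. The second is bounded by a multiple of $N^2\cdot N^{-6}m$. For the third we use the identities
\begin{align*}
(\hat U^j\cdot\nabla\hat U^j)\circ X&=\nabla X\,(\dv S^j+\nabla q^j+r^j)+\nabla^2X[U^j,U^j],\\
\bigl(\nabla(q^j\circ X^{-1})\bigr)\circ X&=(\nabla X)^{-T}\nabla q^j.
\end{align*}
We also have $\norm[1]{(\dv S^j)\circ X-\dv S^j}\lesssim N^{-4}\norm[W^{2,1}]{S^j}$. With \eqref{eq:Sj} and \eqref{eq:Uj} this yields
\[\hat U^j\cdot\nabla\hat U^j=\dv S^j+\nabla(q^j\circ X^{-1})+O(N^{-4}m).\]
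By \eqref{eq:PN}, the third bracket in \eqref{eq:three} is thus a gradient plus $O(N^{-4}m)$. Summing over $j$, the force on $[0,6/N]$ has $L^1$ norm at most $Cm/N$.

On the last interval only $\partial_t\bar v=N(V-\bar v(6/N))$ and the first bracket remain. The bracket contributes at most $Cm/N$. By \eqref{eq:riemann} and \eqref{eq:PN},
\[V-\bar v(6/N)\equiv V+\kappa*\dv S+O(m/N).\]
This proves the estimate for $E$. The polynomial bounds follow from Lemma~\ref{lem:shell} and the formulas above.
\end{proof}

\section{Thin jets: Bursts in a viscous fluid}\label{sec:bursts}

We now construct a motion that starts and ends at rest and has the effect of a prescribed rank-one stress impulse.

\begin{proposition}[Bursts]\label{prop:burst}
There is an absolute constant $p_0>1$ with the following property. Let $O\subset\R^3$ be open, $0\le a\in C_c^\infty(O)$, $\xi\in\Sph$ and $\eta>0$. For all large integers $\sigma$ there are a piecewise smooth divergence-free field $w_\sigma$ on $\R\times\R^3$ and a step function $\theta_\sigma(t)\ge0$ with $\int\theta_\sigma=1$, such that
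\[\NS(w_\sigma)\equiv\theta_\sigma\dv(a^2\,\xi\otimes\xi)+E_\sigma.\]
All terms, including the pressure, vanish for $|t|\ge C/\sigma$ and have compact support in $O$. As $\sigma\to\infty$, we have
\begin{gather}
\norm[L^p]{E_\sigma}+\norm[L^p]{w_\sigma}+\norm[L^p]{\nabla w_\sigma}\to0\qquad\text{for }1\le p<p_0,\label{eq:burst1}\\
\mu[w_\sigma]\wto\delta_{t=0}\otimes a^2dx\otimes\bigl((1-\gamma)\delta_\xi+\gamma\delta_{-\xi}\bigr)\qquad\text{for some }\gamma\in[0,\eta).\label{eq:burst2}
\end{gather}
\end{proposition}

\begin{proof}
The substitution $w\mapsto\nu w(\nu t,x)$, $a\mapsto\sqrt\nu\,a$ reduces the claim to $\nu=1$. After a rotation we can take $\xi=e_3$, and we write $x=(x',x_3)$. Constants may depend on $a$ and $\eta$ but not on $\sigma$.

\emph{Step 1: The jets.} We choose $\psi_0\in C_c^\infty(\R^2)$, viewed as a function on $\R^3$ that does not depend on $x_3$, such that $\psi:=\kappa*\psi_0$ and $h:=\Delta\psi$ satisfy
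\[\int_{\R^2}h^2=1,\qquad\gamma:=\int_{\{h<0\}}h^2<\eta.\]
To do so, let $\Delta\psi_0$ be a multiple of $\phi-L^{-2}\phi(\cdot/L)$, where $\phi\ge0$ is a radial bump and $L$ is large. This function is radial with mean zero, so it has a compactly supported potential.

The jets will have spacing $1/\sigma$. Their radius, speed and duration are
\[\ell:=\sigma^{-64},\qquad A:=\sigma\ell^{-2},\qquad\tau:=\sigma^{-4}\ell^2.\]
Their volume fraction is of order $\sigma^2\ell^2$, and
\begin{equation}\label{eq:param}
A^2\sigma^2\ell^2\tau=1,\qquad A\sigma^2\ell^2=\sigma^3,\qquad A\tau=\sigma^{-3}.
\end{equation}
For a function $F$ on $\R^2$ write $F^\#(x')=\sum_{z\in\sigma^{-1}\Z^2}F((x'-z)/\ell)$. For $c=c(x)$ and $\Phi=\Phi(x')$, the field
\[M[c,\Phi]:=(c\,\Delta\Phi+\nabla c\cdot\nabla\Phi)\,e_3-\partial_3c\,\nabla\Phi\]
is divergence-free and supported in $\supp c$. Since $\partial_3$ acts only on the amplitudes, we have for fixed $c_1,c_2\in C_c^\infty$ that
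\begin{equation}\label{eq:bilinear}
\bigl|M[c_1,\Phi_1]\cdot\nabla M[c_2,\Phi_2]\bigr|\lesssim|\nabla^2\Phi_1|\sum_{j=1}^2|\nabla^j\Phi_2|+|\nabla\Phi_1|\sum_{j=1}^3|\nabla^j\Phi_2|.
\end{equation}
We set
\[\Psi:=A\ell^2\psi^\#,\qquad W:=M[a,\Psi],\qquad\theta:=\tau^{-1}1_{[0,\tau)}.\]
Let $\langle\cdot\rangle$ denote the average over a period cell in $x'$. Up to a constant, it controls the integral of a nonnegative periodic function over $\supp a$. We have
\begin{equation}\label{eq:Psi}
\norm[\infty]{\nabla^j\Psi}\lesssim A\ell^{2-j},\qquad\langle|\nabla^j\Psi|\rangle\lesssim\sigma^3\ell^{2-j}.
\end{equation}
Consequently
\begin{equation}\label{eq:Wvisc}
\tau\norm[W^{2,1}]{W}\lesssim\tau\sigma^3\ell^{-2}=\sigma^{-1}.
\end{equation}
On the support of $W$, a direct computation gives
\[W\cdot\nabla W=A^2a\,\partial_3a\,(h^2-\nabla\psi\cdot\nabla h)^\#e_3+O(A^2\ell).\]
Put $c:=\partial_3(a^2)$ and $\rho:=\frac12(\sigma\ell)^{-2}(h^2-\nabla\psi\cdot\nabla h)^\#$. Integration by parts shows that $\langle\rho\rangle=1$. By \eqref{eq:param},
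\begin{equation}\label{eq:WW}
\norm[L^1]{1_{[0,\tau)}W\cdot\nabla W-\theta c\rho\,e_3}\lesssim\ell.
\end{equation}

\emph{Step 2: The wake.} Our target is $\theta\dv(a^2e_3\otimes e_3)=\theta c\,e_3$. It differs from the term in \eqref{eq:WW} by $\theta c(\rho-1)e_3$, which is not small in $L^1$. We let the fluid absorb this difference and wait for viscosity to remove it. Let $\Phi(t,x')$ be the periodic solution with mean zero of
\[(\partial_t-\Delta)\Phi=\theta\,\Phi_0,\qquad\Phi_0:=\Delta^{-1}(\rho-1),\qquad\Phi=0\text{ for }t\le0.\]
Explicitly,
\begin{equation}\label{eq:Phi}
\Phi(t)=-\int_0^t\theta(t')\int_{t-t'}^\infty e^{s\Delta}(\rho-1)\,ds\,dt'.
\end{equation}
With $d(s):=(s+\ell^2)^{1/2}$ we have, for $j\ge0$,
\[\langle|\nabla^je^{s\Delta}(\rho-1)|\rangle\lesssim d(s)^{-j}e^{-\sigma^2s},\qquad\norm[\infty]{\nabla^je^{s\Delta}(\rho-1)}\lesssim\sigma^{-2}d(s)^{-2-j}e^{-\sigma^2s}.\]
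Indeed, for $s\le\sigma^{-2}$ the function $e^{s\Delta}\rho$ is the periodization of a planar bump with mass $O(\sigma^{-2})$, width $d(s)$ and Gaussian tails. For larger $s$ we use the spectral gap $4\pi^2\sigma^2$ of the period cell.

We insert these bounds into \eqref{eq:Phi}. There $d(t-t')\ge d(t)/2$, because $t'\le\tau\le\ell^2$. Writing $d=d(t)$ and using $\log(1/\ell)\lesssim\log\sigma$, we obtain
\begin{equation}\label{eq:Phibounds}
\begin{aligned}
\norm[\infty]{\nabla^j\Phi}&\lesssim\sigma^{-2}d^{-j}e^{-\sigma^2t}\quad(j\ge1),&\qquad\langle|\nabla\Phi|\rangle&\lesssim\sigma^{-1}e^{-\sigma^2t},\\
\langle|\nabla^2\Phi|\rangle&\lesssim(\log\sigma)\,e^{-\sigma^2t},&\langle|\nabla^3\Phi|\rangle&\lesssim d^{-1}e^{-\sigma^2t}.
\end{aligned}
\end{equation}
In the same way $\langle|\nabla\Phi_0|\rangle\lesssim\sigma^{-1}$. In particular,
\begin{equation}\label{eq:Phiint}
\int_0^\infty\sum_{j=1}^3\langle|\nabla^j\Phi|\rangle\,dt\lesssim\sigma^{-1}.
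\end{equation}

Let $\zeta$ be smooth with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$. We define the wake by
\[Z:=-\zeta(\sigma t)\,M[c,\Phi].\]
Then $(\partial_t-\Delta)Z$ consists of three parts. The first is $-\theta M[c,\Phi_0]$, which equals $-\theta c(\rho-1)e_3$ up to $O(\theta|\nabla\Phi_0|)$. The second contains the terms in which the Laplacian differentiates the amplitude, and is controlled by \eqref{eq:Phiint}. The third contains $\zeta'$ and is exponentially small in $\sigma$. Hence
\begin{equation}\label{eq:Zlin}
\norm[L^1]{(\partial_t-\Delta)Z+\theta c(\rho-1)e_3}+\norm[L^1]{Z}+\norm[L^1]{\nabla Z}\lesssim\sigma^{-1}.
\end{equation}
For the quadratic terms we use \eqref{eq:bilinear}, estimating the first factor in $L^\infty$ and the second in $L^1$. From \eqref{eq:Psi} and \eqref{eq:Phibounds} we get
\begin{align}
\norm[L^1]{Z\cdot\nabla Z}+\norm[L^2]{Z}^2&\lesssim\frac{\log\sigma}{\sigma^2}\int_0^{2/\sigma}d^{-2}\,dt\lesssim\frac{\log^2\sigma}{\sigma^2},\label{eq:ZZ}\\
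\int_0^\tau\norm[1]{W\cdot\nabla Z}+\norm[1]{Z\cdot\nabla W}\,dt&\lesssim\tau\bigl(A\log\sigma+\sigma\ell^{-2}\bigr)\lesssim\frac{\log\sigma}{\sigma^3}.\label{eq:WZ}
\end{align}

Now let $w^\flat:=1_{[0,\tau)}W+Z$. This field jumps at $t=0$ and $t=\tau$. Away from these two times, \eqref{eq:Wvisc}, \eqref{eq:WW} and \eqref{eq:Zlin}--\eqref{eq:WZ} give
\begin{equation}\label{eq:flat}
\norm[L^1]{\NS(w^\flat)-\theta c\,e_3}+\norm[L^1]{w^\flat}+\norm[L^1]{\nabla w^\flat}\lesssim\sigma^{-1}.
\end{equation}

\emph{Step 3: Starting and stopping the jets.} Producing the two jumps directly would cost about $\sigma^3$. We use Proposition~\ref{prop:jump} instead, with $N:=\sigma^4$. We apply it after rescaling to the length unit $\ell$, the velocity unit $A$ and the time unit $\ell/A$. In the original variables it then acts on a time interval of length $\tau_1=7\ell/(AN)<\tau$. We take
\[V=\pm\frac WA,\qquad S=\mp\,a\,\bigl(e_3\otimes\nabla\psi_0+\nabla\psi_0\otimes e_3\bigr)^\#.\]
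The upper signs are used on $[-\tau_1,0]$, with $Y=0$. The lower signs are used on $[\tau-\tau_1,\tau]$, with $Y=(W+Z)/A$.

By \eqref{eq:Psi} and \eqref{eq:Phibounds} we have $|\nabla^jW|+|\nabla^jZ|\lesssim A\ell^{-j}$. So in the rescaled variables $S$, $V$ and $Y$ are bounded in $C^3$, uniformly in $\sigma$. The set $K$ consists of $O(\sigma^2)$ tubes of bounded radius and length $O(1/\ell)$, so $m\lesssim\sigma^2/\ell$. The rescaled gradient of $a$ is $O(\ell)$, and $\kappa*\Delta\psi_0=h$. Thus both $V$ and $-\kappa*\dv S$ equal $\pm ah^\#e_3$ up to $O(\ell)$, and $\norm[1]{V+\kappa*\dv S}\lesssim\ell m$.

Let $v_\pm$ and $E_\pm$ be the resulting velocities and forces in the original variables. The field $v_\pm$ goes from $0$ to $\pm W$. It is supported within distance $O(N\ell)$ of $\supp a$, and hence in $O$. Scaling back the estimates gives
\begin{align*}
\norm[L^1]{E_\pm}&\lesssim A\ell^3\,(N^{-1}+\ell)\,m\lesssim\sigma^3(\sigma^{-4}+\ell)\lesssim\sigma^{-1},\\
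\sum_{i=0}^2\norm[L^1]{\nabla^iv_\pm}&\lesssim\ell^2N^{15}m\lesssim\sigma^{62}\ell=\sigma^{-2},\\
\norm[L^2]{v_\pm}^2&\lesssim A\ell^4m\lesssim\sigma^3\ell.
\end{align*}
The second line shows that the viscous term $\Delta v_\pm$ is negligible. We extend $v_+$ and $v_-$ by zero outside $[-\tau_1,0)$ and $[\tau-\tau_1,\tau)$ respectively, and set
\[w_\sigma:=w^\flat+v_++v_-.\]
The jumps cancel, so $w_\sigma$ is piecewise smooth. On the two short intervals we have $\NS(w_\sigma)\equiv\NS(w^\flat)+E_\pm-\Delta v_\pm$. Together with \eqref{eq:flat}, this gives the claimed equation with $\theta_\sigma=\theta$ and
\[\norm[L^1]{E_\sigma}+\norm[L^1]{w_\sigma}+\norm[L^1]{\nabla w_\sigma}\lesssim\sigma^{-1}.\]

\emph{Step 4: The limits.} All parameters are fixed powers of $\sigma$. So $E_\sigma$, $w_\sigma$ and $\nabla w_\sigma$ are $O(\sigma^{C})$ in the supremum norm, with an absolute exponent $C$. Interpolation gives \eqref{eq:burst1} with $p_0=1+1/C$.

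By \eqref{eq:param}, \eqref{eq:ZZ} and Step~3, $w_\sigma$ differs from $1_{[0,\tau)}Aah^\#e_3$ by a term that tends to zero in $L^2$. Let $h_+$ and $h_-$ be the positive and negative parts of $h$. The functions $\tau A^2(h_+^2)^\#$ and $\tau A^2(h_-^2)^\#$ are nonnegative and have period $1/\sigma$. Their means are $1-\gamma$ and $\gamma$. This proves \eqref{eq:burst2}.
\end{proof}

\begin{remark}[On the dimension]
Jets with a two-dimensional cross-section are a borderline case. Their starting cost $A\sigma^2\ell^2=\sigma^3$ does not depend on $\ell$, and the errors of the first two steps grow at most logarithmically as $\ell\to0$. We were therefore free to make the Reynolds number $A\ell=\sigma/\ell$ as large a power of $\sigma$ as the shells required. Jets in the plane do not offer this freedom.
\end{remark}

\section{The relaxed problem}\label{sec:recovery}

\subsection{Existence of recovery sequences}

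\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 is Lemma~\ref{lem:compact}. For part 2, we first use Proposition~\ref{prop:simple}, \eqref{eq:homog} and a diagonal argument to reduce to a simple solution. For such a solution and a fixed $p<p_0$, it suffices to find classical solutions that converge to it, with $y_k(T)=y(T)$ and $u_k\to u$ in $L^p$.

Using a quadratic partition of unity and relabeling, we write the densities in \eqref{eq:simple} as $\lambda_j=\chi_j^2\tilde\lambda_j$. Here $\tilde\lambda_j>0$ is smooth, and $\chi_j\ge0$ is a smooth function of $x$ that is supported in a small ball of $\T^3$. Divide $[0,T]$ into intervals $I_i$ of length at most $\varepsilon$. Choose distinct times $t_{ij}$ in the interior of $I_i$ and set
\[a_{ij}:=\chi_j\Bigl(\int_{I_i}\tilde\lambda_j\,dt\Bigr)^{1/2}.\]
Let $w_{ij}$, $\theta_{ij}$ and $E_{ij}$ be given by Proposition~\ref{prop:burst} for $a_{ij}$, $\xi_j$ and $\eta=\varepsilon$, translated to the time $t_{ij}$. For large $\sigma$ these bursts have disjoint supports in time, each in the interior of its $I_i$. Let $w:=\sum_{i,j}w_{ij}$ and
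\begin{equation}\label{eq:b}
z(t):=\sum_j\int_0^t\PP\dv\Bigl(\Bigl(\lambda_j-\sum_i\theta_{ij}a_{ij}^2\Bigr)\xi_j\otimes\xi_j\Bigr)dt'.
\end{equation}
The field $z$ vanishes at the endpoints of every $I_i$. Hence $\norm[C^2]{z(t)}\le C\varepsilon$, with $C$ independent of $\varepsilon$ and $\sigma$.

Put $\bar y=y+z$ and $\hat y=\bar y+w$. Then $\hat y$ agrees with $y$ at the times $0$ and $T$. We have
\[\NS(\hat y)=\NS(y)+\partial_tz+\sum_{i,j}\NS(w_{ij})+\bar y\cdot\nabla w+w\cdot\nabla\bar y+O(\varepsilon),\]
where the last term is measured in the supremum norm. The terms containing $\theta_{ij}$ cancel up to a gradient. So \eqref{eq:simple} gives
\[\NS(\hat y)\equiv\hat u:=u+\sum_{i,j}E_{ij}+\bar y\cdot\nabla w+w\cdot\nabla\bar y+O(\varepsilon).\]
By \eqref{eq:burst1},
\[\limsup_{\sigma\to\infty}\bigl(\norm[L^p]{\hat u-u}+\norm[L^1]{\hat y-y}\bigr)\le C\varepsilon.\]
By \eqref{eq:burst2}, $\mu[w]$ converges as $\sigma\to\infty$. Its limit differs by $O(\varepsilon)$ in mass from
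\[\sum_{i,j}\delta_{t_{ij}}\otimes a_{ij}^2\,dx\otimes\delta_{\xi_j},\]
and this measure tends to $\mu$ as $\varepsilon\to0$. By \eqref{eq:homog}, the same iterated limit holds for $\mu[\hat y-y]$.

Finally, $\hat y$ is smooth in $x$ and Lipschitz in $t$, with finitely many kinks in $(0,T)$. We mollify $\hat y$ and the pressure in time near these kinks. This changes $\hat y$ uniformly, and $\hat u$ in $L^p$, by as little as we like. Letting $\varepsilon\to0$, with $\sigma$ large depending on $\varepsilon$, gives the required classical solutions.
\end{proof}

\begin{remark}[On vertical parts]
By \eqref{eq:weak}, the velocity of a relaxed solution has one-sided limits in the sense of distributions, and
\[y(t+)-y(t-)=\PP\bigl(u(\{t\}\times\cdot)-\dv R(\{t\}\times\cdot)\bigr).\]
The first term is the vertical part known from \cite{K}. The second is produced by the drift in zero time. In Example~\ref{ex:shear} we used the relaxed solution with $y=0$, $u=0$, $R=\delta_T\otimes R_0\,dx$ and $y_T=y_1$.
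\end{remark}

\subsection{Existence of minimizers and convexity}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Every smooth divergence-free path that starts at $y_0$ is a classical solution for some $u$, so the infimum is finite. Since $f\ge c|y|^2-C$, minimizing sequences satisfy the bound in Theorem~\ref{thm:main}. By Lemma~\ref{lem:cost} and lower semicontinuity of the total variation, each of their limits has relaxed cost at most $\inf\F$. Conversely, by Theorem~\ref{thm:main} and Lemma~\ref{lem:cost}, every relaxed solution is the limit of a sequence along which $\F$ converges to $\tilde\F$. Both arguments respect a prescribed smooth final state. This proves part 1.

For part 2, note that every positive semidefinite matrix-valued measure $R$ comes from some $\mu$, by a measurable spectral decomposition. With $\Sigma=y\otimes y+R$, the relaxed cost becomes
\[\mathcal J(y,\Sigma,u)=|u|(Q)+\frac\alpha2\tr\Sigma(Q)+\alpha\int_Q\frac12|y_d|^2-y\cdot y_d\,dx\,dt.\]
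We consider it on the set
\[\mathcal C=\{(y,\Sigma,u)\in L^2\times\mathcal M\times\mathcal M:\ \Sigma\text{ symmetric},\ \Sigma\ge y\otimes y\}.\]
This set is described by the inequalities $\int\phi\,\xi\otimes\xi:d\Sigma\ge\int\phi\,(y\cdot\xi)^2$ for continuous $\phi\ge0$ and $\xi\in\Sph$. So it is convex and weak-$*$ closed. The functional $\mathcal J$ is convex. Its sublevel sets in $\mathcal C$ are weak-$*$ compact, because $\tr\Sigma(Q)\ge\norm[L^2]{y}^2$.

An element of $\mathcal C$ comes from a relaxed solution if and only if the affine expression
\[\mathcal A:=\int_{\T^3}y_0\cdot\varphi(0)+\int_Qy\cdot(\partial_t\varphi+\nu\Delta\varphi+\nabla\chi)+\int_Q\nabla\varphi:d\Sigma+\int_Q\varphi\cdot du\]
vanishes for all smooth $\chi$ and all smooth divergence-free $\varphi$ with $\varphi(T)=0$. In that case \eqref{eq:weak} defines $y_T$. So the relaxed problem is convex.

The Lagrangian $\mathcal J+\mathcal A$ is convex and lower semicontinuous on $\mathcal C$ and affine in $(\varphi,\chi)$. For $(\varphi,\chi)=0$ it has compact sublevel sets. Under exactly these conditions, the lopsided minimax theorem \cite[Section 6.2]{AE} allows us to exchange infimum and supremum. Thus
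\[\min\tilde\F=\sup_{\varphi,\chi}\mathcal D(\varphi,\chi),\qquad\mathcal D:=\inf_{\mathcal C}(\mathcal J+\mathcal A).\]
Now
\[\mathcal J+\mathcal A=|u|(Q)+\int_Q\varphi\cdot du+\frac12\int_QB:d\Sigma-\int_Qb\cdot y+\frac\alpha2\int_Q|y_d|^2+\int_{\T^3}y_0\cdot\varphi(0).\]
Inserting Dirac masses shows that $\mathcal D=-\infty$ unless $|\varphi|\le1$ and $B\ge0$. If $|\varphi|\le1$ and $B$ is positive definite, the infimum is attained at $u=0$, $y=B^{-1}b$, $\Sigma=y\otimes y$. It then equals the expression in \eqref{eq:dual}. Pairs with degenerate $B$ do not increase the supremum. Indeed, for $0<s<1$ the pair $(s\varphi,s\chi)$ has a positive definite $B$, and $\mathcal D(s\varphi,s\chi)\ge s\mathcal D(\varphi,\chi)$ because $\mathcal D$ is concave with $\mathcal D(0,0)=0$.
\end{proof}

Allowing measures as controls is not enough to obtain minimizers. This can be seen even for smooth data and a free final state.

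\begin{proposition}[Optimal controls can disappear]\label{prop:disappear}
There is an absolute constant $\alpha_0>0$ with the following property. Let $0<\alpha<\alpha_0$, $y_0=0$ and $f=\frac\alpha2|y-y_d|^2$, where $y_d=\Lambda\,t\sin(2\pi x_1)e_3$ and $\Lambda$ is large. Let the final state be free. Then every minimizing sequence satisfies $\norm[L^1]{u_k}\to0$ and $\liminf\norm[L^1]{y_k}>0$.
\end{proposition}

\begin{proof}
Let $(y,\Sigma,u)$ be admissible and suppose that $u$ has zero mean in $x$. Put $D=-\nabla\Delta^{-1}u-(\nabla\Delta^{-1}u)^T$. Then $u\equiv-\dv D$. Also $|D|(Q)\le C|u|(Q)$, since the gradient of the Green function of $\T^3$ is integrable. The triple $(y,\Sigma+D+|D|I,0)$ is again admissible, and passing to it changes $\mathcal J$ by at most $(C'\alpha-1)|u|(Q)$. So for $\alpha<\alpha_0:=1/C'$, a minimizer whose control has zero mean has $u=0$.

The problem is invariant under the map $(y,\Sigma,u)(t,x)\mapsto(-y,\Sigma,-u)(t,-x)$. By convexity, the average of any minimizer and its image is again a minimizer. Its control has zero mean and hence vanishes. The other terms of $\mathcal J$ are affine, so averaging does not change them. The original minimizer therefore had $u=0$ as well.

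Let $\hat y=y_d/\Lambda$. By the first paragraph there is an admissible triple $(\hat y,\hat\Sigma,0)$ that does not depend on $\Lambda$. We have
\[\mathcal J(\hat y,\hat\Sigma,0)-\mathcal J(0,0,0)=\frac\alpha2\tr\hat\Sigma(Q)-\alpha\Lambda\norm[L^2]{\hat y}^2,\]
which is negative for large $\Lambda$. So no minimizer has $y=0$. The claim now follows from Theorem~\ref{thm:relax} and Lemma~\ref{lem:cost}.
\end{proof}

\section{Steering and problems with a boundary}\label{sec:steering}

\begin{proof}[Proof of Theorem~\ref{thm:steering}, part 1]
Integrating the equation over $Q$ gives the lower bound. For the converse, let $y$ be the affine path from $y_0$ to $y_1$, and let $u$ be the constant $T^{-1}\int_{\T^3}(y_1-y_0)\,dx$. Then $\NS(y)-u$ has zero mean in $x$. As in the last proof, it equals $-\dv D$ up to a gradient, with $D$ smooth and symmetric. By Lemma~\ref{lem:six}, $y$ and $u$ are part of a simple solution, and Theorem~\ref{thm:main} applies.
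\end{proof}

In a bounded domain the fluid can push against the wall, so even momentum is free. Pressure cannot exert a torque about an axis of symmetry of the domain, so for such torques we use friction.

\begin{proof}[Proof of Theorem~\ref{thm:steering}, part 2]
In this proof, \emph{small} means arbitrarily small in $L^1((0,T)\times\Omega)$. Let $\mathcal R$ be the space of infinitesimal rigid motions that are tangent to $\partial\Omega$.

\emph{Step 1: Removing the torque.} The form $\int_{\partial\Omega}r\cdot r'$ is an inner product on $\mathcal R$. So there is a smooth curve $r(t)\in\mathcal R$ with
\[\nu\int_{\partial\Omega}r(t)\cdot r'=-\int_\Omega\NS(y)(t)\cdot r'\qquad\text{for all }r'\in\mathcal R.\]
We cut it off in short neighbourhoods of $t=0$ and $t=T$. Let $d=\dist(\cdot,\partial\Omega)$ and $z_\delta=d\,\zeta(d/\delta)\,r(t)$, with the cut-off function $\zeta$ from Section~\ref{sec:bursts}. For small $\delta$ this field is smooth and vanishes on $\partial\Omega$. It is divergence-free, because the flow of $r(t)$ preserves $d$.

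The convective term of a divergence-free field that vanishes on $\partial\Omega$ is orthogonal to rigid motions. By Green's formula, for $r'\in\mathcal R$,
\[\int_\Omega\bigl(\NS(y+z_\delta)-\NS(y)\bigr)\cdot r'=\nu\int_{\partial\Omega}r(t)\cdot r'+O(\delta^2).\]
After replacing $y$ by $y+z_\delta$, we may thus assume that $\NS(y)$ is the sum of a small term and a field $F$ with $F(t)\perp\mathcal R$ for all $t$.

\emph{Step 2: Finding the stress.} Consider the convex cone in $L^1$ generated by gradients of smooth functions and by the fields $-\lambda(t)\dv(a^2\xi\otimes\xi)$, where $\lambda\ge0$ is smooth, $0\le a\in C_c^\infty(\Omega)$ and $\xi\in\Sph$. Let $\varphi\in L^\infty$ be nonnegative on this cone. For almost all $t$, the field $\varphi(t)$ is then divergence-free with zero normal trace. Taking $a^2$ to be a mollifier shows that its symmetric gradient is positive semidefinite. This symmetric gradient has trace zero, so it vanishes. Hence $\varphi(t)\in\mathcal R$, and $\varphi$ annihilates $F$.

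By the Hahn--Banach theorem, $F$ lies in the closure of the cone. So there is a finite sum such that
\[\NS(y)+\sum_j\lambda_j(t)\dv(a_j^2\,\xi_j\otimes\xi_j)\]
is small up to a gradient.

\emph{Step 3: Inserting bursts.} By the Helmholtz decomposition of $L^2(\Omega)$, there are divergence-free fields $V_j\in C_c^\infty(\Omega)$ that are as close as we like to $\dv(a_j^2\xi_j\otimes\xi_j)$ in $L^1(\Omega)$, up to a smooth gradient. We repeat the construction of Section~\ref{sec:recovery} with $a_{ij}=\lambda_{ij}^{1/2}a_j$, where $\lambda_{ij}=\int_{I_i}\lambda_j\,dt$. In place of \eqref{eq:b} we use
\[z(t):=\sum_j\int_0^t\Bigl(\lambda_j-\sum_i\theta_{ij}\lambda_{ij}\Bigr)dt'\;V_j.\]
Both $z$ and the bursts have compact support in $\Omega$, so the boundary condition is kept. The factor in parentheses has norm at most $2\int\lambda_j\,dt$ in $L^1(0,T)$. The additional error caused by using $V_j$ is therefore small, uniformly in $\varepsilon$ and $\sigma$. All other errors are estimated as before, and smoothing in time finishes the proof.
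\end{proof}

\end{document}
```

One typographical correction is needed before compiling: in the first item of the theorem "Steering with small forces", `\ite` should read `\item`.
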